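# An Elementary Proof of the Cho–Yang Guarantees for Wasserstein Regret Minimization With Bounded Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cho and Yang introduced a surrogate for the worst-case *ex-ante* regret over a Wasserstein ball. We give a short proof of its guarantees for bounded measurable costs, without Wasserstein strong duality or Wasserstein concentration bounds. The main observation is that, at a positive radius, the surrogate equals the largest expected regret over lotteries between two perturbed samples. We show that (i) the approximation error is at most the surrogate's optimal value at every positive radius, and vanishes at radius zero under upper semicontinuity and at radii no smaller than the diameter of the uncertainty set; (ii) minimizers satisfy a finite-sample bound at a suitable radius under a moment condition, and are asymptotically optimal as the radius vanishes if cost differences are continuous in the uncertainty and the empirical cost converges uniformly; and (iii) cutting planes terminate finitely for two-stage linear programs with right-hand side or objective uncertainty, under the original polyhedral assumptions. An example shows that the original error bound fails at radius zero unless a hypothesis is added.**

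***Index Terms*—Distributional robustness, regret, Wasserstein distance.**

## I. Introduction

A decision computed from data is usually deployed under a distribution that differs from the empirical one. Wasserstein distributionally robust optimization guards against this by considering every distribution within a given transport distance of the sample [1], [2]. Regret, which goes back to [3], is an alternative to cost as the quantity to be protected. The *ex-ante* regret compares a decision with a benchmark that knows the distribution, whereas the benchmark for the *ex-post* regret knows the realization.

Cho and Yang [4] proposed a surrogate for the worst-case *ex-ante* regret. Their main result has three parts: approximation bounds [4, Propositions 1 and 2, Corollary 1], performance guarantees [4, Propositions 3 and 4], and finite convergence of a cutting-plane method [4, Sec. IV-B]. Their proofs invoke Wasserstein strong duality [2, Th. 7], concentration of empirical measures in the Wasserstein distance [2, Th. 18], [5], and a consistency result for sample average approximation.

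Later work has mainly concerned related models. Bitar [6] treats *ex-post* regret for linear objectives. Fiechtner and Blanchet [7] show that evaluating the exact worst-case regret is NP-hard, and prove analogous approximation bounds for a different relaxation with max-affine costs. Sanabria [8] bounds the exact regret on finite state and decision spaces. We know of no later proof of the guarantees in [4]. The simplest existing route we are aware of combines [4] with the short duality proof of Zhang, Yang, and Gao [9], which uses Legendre biconjugation and an interchangeability principle.

In this letter, we work with perturbed samples instead of distributions. Comparing two slopes produces an optimal multiplier and expresses the surrogate through lotteries with two outcomes. Each approximation bound then takes one line. The principle behind this step, that dualization amounts to convexification, is classical [10], and the splitting of mass between two points also occurs in the worst-case distributions of [11]. We prove the instance we need directly.

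For bounded measurable costs, we obtain the following:

- First, we prove the approximation bounds at every positive radius, with a constant no larger than the original one, and both exactness results. At radius zero, the bounds as stated in [4] are false, and we determine exactly when they hold.
- Second, we prove the finite-sample guarantee with a finite $p$th moment in place of an exponential moment. Given uniform convergence of the empirical cost, we prove asymptotic optimality with continuity in place of Lipschitz continuity. This also fills a gap: the argument in [4] needs $p=1$ and a common Lipschitz constant, neither of which its statement assumes.
- Third, under the two-stage linear programming assumptions of [4], we prove finite termination with one formulation for both types of uncertainty and both norms. The vertex-counting idea here is that of [4].

Beyond basic probability, we use only linear programming theory and two textbook facts stated in Section III. Those two facts are needed only when there is no common Lipschitz constant.

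Sections II–IV prove the three parts in turn, and Section V gives the counterexamples.

*Notation:* The decision set $\mathcal X\subseteq\mathbb R^n$ is non-empty. The uncertainty set $\Xi\subseteq\mathbb R^m$ is closed and has diameter $D(\Xi)$ in a norm $\|\cdot\|$. The samples $\hat\xi_1,\hat\xi_2,\ldots$ are i.i.d. with distribution $\mathbb P^\star$ on $\Xi$. We write $\hat u:=(\hat\xi_1,\ldots,\hat\xi_N)$ and $\hat{\mathbb P}:=\frac1N\sum_{i=1}^N\delta_{\hat\xi_i}$. For a fixed $p\in[1,\infty)$, $W_p(\mathbb P,\mathbb P')^p$ is the infimum of $\mathbb E\|\xi-\xi'\|^p$ over couplings of $\mathbb P$ and $\mathbb P'$. The ball $\hat{\mathcal P}_\varepsilon$ consists of the Borel distributions $\mathbb P$ on $\Xi$ with $W_p(\mathbb P,\hat{\mathbb P})\le\varepsilon$. The vertex set of a polyhedron is denoted by $\mathcal V(\cdot)$.

## II. Surrogate Model

The following assumption, which combines [4, Assumptions 1–3], is in force throughout.

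*Assumption 1:* The cost $f:\mathcal X\times\Xi\to\mathbb R$ is bounded, and each $f(x,\cdot)$ is measurable.

Let $M:=\sup f-\inf f$ and $g(x,y,\xi):=f(x,\xi)-f(y,\xi)$. The *ex-ante* and *ex-post* regrets and their worst cases are

$$
\begin{aligned}
R^{\mathbf a}(x,\mathbb P)&:=\sup_{y\in\mathcal X}\mathbb E_{\mathbb P}[g(x,y,\xi)], &
\hat R^{\mathbf a}_\varepsilon(x)&:=\sup_{\mathbb P\in\hat{\mathcal P}_\varepsilon}R^{\mathbf a}(x,\mathbb P),\\
R^{\mathbf p}(x,\xi)&:=\sup_{y\in\mathcal X}g(x,y,\xi), &
\hat R^{\mathbf p}_\varepsilon(x)&:=\sup_{\mathbb P\in\hat{\mathcal P}_\varepsilon}\mathbb E_{\mathbb P}[R^{\mathbf p}(x,\xi)].
\end{aligned}
$$

If $R^{\mathbf p}(x,\cdot)$ is not measurable, the last expectation can be read as an outer one. We evaluate it only for finitely supported $\mathbb P$.

For a perturbed sample $u=(u_1,\ldots,u_N)\in\Xi^N$, define

$$
d(u):=\frac1N\sum_{i=1}^N\|u_i-\hat\xi_i\|^p,\quad
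\tilde g(x,y,u):=\frac1N\sum_{i=1}^N g(x,y,u_i),\quad
r(x,u):=\sup_{y\in\mathcal X}\tilde g(x,y,u).
$$

Thus, $r(x,u)\in[0,M]$ is the average cost of $x$ on $u$ minus the best average cost on $u$. The latter does not depend on $x$, so

$$
r(x,u)=\tilde g(x,y,u)+r(y,u). \tag{1}
$$

The model of [4] minimizes the surrogate

$$
\hat R_\varepsilon(x):=\inf_{\lambda\ge0}\{\varepsilon^p\lambda+F(x,\lambda)\},\qquad
F(x,\lambda):=\sup_{u\in\Xi^N}\{r(x,u)-\lambda d(u)\}, \tag{2}
$$

over $x\in\mathcal X$. Note that $0\le F\le M$. We denote the optimal value by $\hat R^\star_\varepsilon$ and the approximation error by $\hat\Delta_\varepsilon:=\hat R_\varepsilon-\hat R^{\mathbf a}_\varepsilon$.

We begin by eliminating the multiplier. A *lottery* is a random element $U$ of $\Xi^N$ that takes at most two values and satisfies $\mathbb E[d(U)]\le\varepsilon^p$.

*Lemma 1:* For every $x\in\mathcal X$,

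$$
\hat R_\varepsilon(x)=\sup_{\text{lotteries }U}\mathbb E[r(x,U)]\qquad\text{if }\varepsilon>0, \tag{3}
$$

$$
\hat R_0(x)=\limsup_{u\to\hat u}r(x,u), \tag{4}
$$

where $u=\hat u$ is allowed in the limit superior.

*Proof:* Write $r(u):=r(x,u)$ and $s(u):=\varepsilon^p-d(u)$, so that $\hat R_\varepsilon(x)=\inf_{\lambda\ge0}\sup_u\{r(u)+\lambda s(u)\}$. Let $V$ be the supremum in (3). Every lottery has $\mathbb E[s(U)]\ge0$, so $V\le\hat R_\varepsilon(x)$. For the converse, take

$$
\lambda:=\inf_{u:\,s(u)>0}\frac{V-r(u)}{s(u)},
$$

where the index set contains $\hat u$. Constant lotteries show that $r\le V$ wherever $s\ge0$. Hence, $0\le\lambda<\infty$, and $r+\lambda s\le V$ wherever $s\ge0$.

If $s(u')<0<s(u)$, choose $u$ and $u'$ with probabilities proportional to $-s(u')$ and $s(u)$, respectively. Then $s$ has mean zero, so $r$ has mean at most $V$. Equivalently,

$$
\frac{V-r(u')}{s(u')}\le\frac{V-r(u)}{s(u)}.
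$$

Taking the infimum over $u$ and multiplying by $s(u')<0$ gives $r(u')+\lambda s(u')\le V$ as well. This proves (3).

For (4), we localize as in [4, Proposition 2]. With $S(\gamma):=\sup\{r(u):d(u)\le\gamma\}$ for $\gamma>0$,

$$
S(\gamma)-\lambda\gamma\le F(x,\lambda)\le\max\{S(\gamma),\,M-\lambda\gamma\}.
$$

Let $\gamma\to0$ on the left. On the right, let $\lambda\to\infty$ and then $\gamma\to0$. ■

We can now read off the approximation results.

*Proposition 1:*

(i) For every $\varepsilon\ge0$, we have $\hat R^{\mathbf a}_\varepsilon\le\hat R_\varepsilon$.

(ii) For every $\varepsilon>0$,

$$
\hat R_\varepsilon\le\hat R^{\mathbf p}_\varepsilon,\qquad
\hat\Delta_\varepsilon\le\hat R^\star_\varepsilon\le\inf_{y\in\mathcal X}\hat R^{\mathbf p}_\varepsilon(y)\le M. \tag{5}
$$

(iii) If $\varepsilon=0$ and each $r(x,\cdot)$ is upper semicontinuous, or if $\varepsilon\ge D(\Xi)$, then $\hat\Delta_\varepsilon=0$ and (5) holds.

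*Proof:* (i) Given a finite-cost coupling $(\xi,\xi')$ of $\mathbb P\in\hat{\mathcal P}_\varepsilon$ and $\hat{\mathbb P}$, draw each $u_i$ from the conditional distribution of $\xi$ given $\xi'=\hat\xi_i$. Averaging the inequality $\tilde g(x,y,u)\le F(x,\lambda)+\lambda d(u)$ yields

$$
\mathbb E_{\mathbb P}[g(x,y,\xi)]\le F(x,\lambda)+\lambda\,\mathbb E\|\xi-\xi'\|^p.
$$

Take the infimum over couplings and $\lambda$, and then the supremum over $y$ and $\mathbb P$.

(ii) Let $U$ be a lottery and $I$ an independent uniform index in $\{1,\ldots,N\}$. The coupling $(U_I,\hat\xi_I)$ has cost $\mathbb E[d(U)]\le\varepsilon^p$, so the distribution of $U_I$ lies in $\hat{\mathcal P}_\varepsilon$. A supremum of averages is at most the average of the suprema, so

$$
\mathbb E[r(x,U)]\le\mathbb E[R^{\mathbf p}(x,U_I)]\le\hat R^{\mathbf p}_\varepsilon(x).
$$

By (1) and (3), we also have for every $y\in\mathcal X$ that

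$$
\mathbb E[r(x,U)]=\mathbb E[g(x,y,U_I)]+\mathbb E[r(y,U)]\le\hat R^{\mathbf a}_\varepsilon(x)+\hat R_\varepsilon(y).
$$

Taking the supremum over $U$ and the infimum over $y$ gives (5).

(iii) In the first case, (4) gives $\hat R_0(x)=r(x,\hat u)=\hat R^{\mathbf a}_0(x)$. In the second, the ball contains every $\delta_\xi$ with $\xi\in\Xi$, so

$$
\hat R_\varepsilon(x)\le F(x,0)\le\sup_{\xi\in\Xi}R^{\mathbf a}(x,\delta_\xi)\le\hat R^{\mathbf a}_\varepsilon(x).
$$

In both cases, (5) follows from $0\le\hat R^{\mathbf a}_\varepsilon\le\hat R^{\mathbf p}_\varepsilon\le M$. ■

## III. Performance Guarantees

Let $R(x):=R^{\mathbf a}(x,\mathbb P^\star)$ be the true regret. As in [4], we suppose in this section that the surrogate has a minimizer, and we let $\hat x_{\varepsilon,N}$ be any one.

The finite-sample guarantee asserts the existence of a suitable radius. This requires only that $W_p(\mathbb P^\star,\hat{\mathbb P})$ be finite.

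*Proposition 2:* Suppose that $\mathbb E_{\mathbb P^\star}\|\xi\|^p<\infty$. For every $\beta\in(0,1]$ and $N\ge1$, there is a deterministic $\varepsilon>0$ such that the event $\{\mathbb P^\star\in\hat{\mathcal P}_\varepsilon\}$ has probability at least $1-\beta$. For any such $\varepsilon$, we have $R(\hat x_{\varepsilon,N})\le\hat R^\star_\varepsilon$ on this event.

*Proof:* The distance $W_p(\mathbb P^\star,\hat{\mathbb P})$ is finite by the independent coupling and continuous in the sample by the triangle inequality. It is therefore a real random variable, and $\Pr[W_p(\mathbb P^\star,\hat{\mathbb P})\le\varepsilon]\to1$ as $\varepsilon\to\infty$. On this event, $R\le\hat R^{\mathbf a}_\varepsilon\le\hat R_\varepsilon$ by Proposition 1(i). ■

The last step is the usual one [1], [4]. The radius in [4] is chosen to give the same event probability at least $1-\beta$, so Proposition 2 applies to that radius too.

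For asymptotic optimality, we compare the surrogate with its own value at radius zero. Comparing it with $R$, as is done in [4], cannot succeed in general (see Example 2).

*Lemma 2:* If $\varepsilon_N\ge0$ and $\varepsilon_N\to0$, then $\hat R_{\varepsilon_N}(x)-\hat R_0(x)\to0$ a.s. for each $x\in\mathcal X$, where both terms use the first $N$ samples.

If the functions $g(x,y,\cdot)$ share a Lipschitz constant $L$, this is immediate. Indeed, $r(x,u)\le r(x,\hat u)+L\,d(u)^{1/p}$, so Lemma 1 and Jensen's inequality give

$$
0\le\hat R_\varepsilon(x)-\hat R_0(x)\le L\varepsilon. \tag{6}
$$

A similar estimate for the exact model on finite spaces appears in [8, Proposition 4].

For the general case, we use the subadditivity of empirical suprema, an idea from [12], and two standard facts.

- *Fekete's lemma:* If $a_{N+K}\le a_N+a_K$ for all $N,K\ge1$, then $a_N/N\to\inf_K a_K/K$.
- *Bounded differences* [13]: If a measurable function $Z$ of $N$ independent variables changes by at most $b$ when one variable is altered, then $\Pr[|Z-\mathbb EZ|\ge t]\le2\exp(-2t^2/(Nb^2))$ for all $t>0$.

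*Proof of Lemma 2:* Write $F_N(\lambda)$ for $F(x,\lambda)$, and let $F_N(\infty):=\hat R_0(x)$ be its decreasing limit as $\lambda\to\infty$. By (2), $F_N(\lambda)$ is a supremum of continuous functions of the sample, hence measurable. Moreover,

$$
NF_N(\lambda)=\sup_{y\in\mathcal X}\sum_{i=1}^N\sup_{\xi\in\Xi}\big\{g(x,y,\xi)-\lambda\|\xi-\hat\xi_i\|^p\big\}.
$$

Each summand lies in $[-M,M]$, so altering one sample changes $F_N(\lambda)$ by at most $2M/N$. Splitting the sum into two blocks with separate choices of $y$ can only increase the supremum, so $N\,\mathbb E[F_N(\lambda)]$ is subadditive in $N$. These properties pass to $\lambda=\infty$. The two facts above and the Borel–Cantelli lemma give

$$
F_N(\lambda)\to c(\lambda):=\inf_K\mathbb E[F_K(\lambda)]\quad\text{a.s.},\qquad\lambda=1,2,\ldots,\infty.
$$

By bounded convergence and an exchange of two infima, $c(\lambda)$ decreases to $c(\infty)$. It remains to let $N\to\infty$ and then $\lambda\to\infty$ in

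$$
0\le\hat R_{\varepsilon_N}(x)-\hat R_0(x)\le\varepsilon_N^p\lambda+F_N(\lambda)-F_N(\infty).\qquad\blacksquare
$$

We now deduce asymptotic optimality. Let $h(x):=\mathbb E_{\mathbb P^\star}[f(x,\xi)]$ and $\hat f_N(x):=\mathbb E_{\hat{\mathbb P}}[f(x,\xi)]$, so that $R=h-\inf h$.

*Proposition 3:* Suppose that each $g(x,y,\cdot)$ is continuous and that $e_N:=\sup_{x\in\mathcal X}|\hat f_N(x)-h(x)|\to0$ a.s. Then $R(\hat x_{\varepsilon_N,N})\to0$ a.s. for every non-negative sequence $\varepsilon_N\to0$.

*Proof:* Letting $u\to\hat u$ in (1) and using (4) gives $\hat R_0(x)-\hat R_0(y)=\hat f_N(x)-\hat f_N(y)$. For $x=\hat x_{\varepsilon_N,N}$, we have $\hat R_0(x)\le\hat R_{\varepsilon_N}(x)\le\hat R_{\varepsilon_N}(y)$. Hence,

$$
h(\hat x_{\varepsilon_N,N})-h(y)\le2e_N+\hat R_{\varepsilon_N}(y)-\hat R_0(y). \tag{7}
$$

For fixed $y$, the right-hand side tends to zero a.s. by Lemma 2. Now let $y$ run through a countable minimizing sequence for $h$. ■

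With a common Lipschitz constant $L$, (6) and (7) also give $R(\hat x_{\varepsilon,N})\le2e_N+L\varepsilon$ for every $p$, $N$, and $\varepsilon$.

## IV. Solution Method

This section adds the hypothesis of [4, Sec. IV-B] and, as there, an exact simplex-based oracle for linear programs (LPs) and mixed-integer LPs (MILPs).

*Assumption 2:* The set $\mathcal X$ is a compact convex polytope, $\Xi$ is a possibly unbounded convex polyhedron, $p=1$, and $\|\cdot\|$ is the $1$- or $\infty$-norm. Furthermore,

$$
f(x,\xi)=\min_{z\ge0}\{(A\xi+a)^\top z:Bz\ge Cx+E\xi+b\},
$$

where $A=0$ or $E=0$.

### A. A Common Bilinear Formulation

We first express $F$ in a form that covers all cases of Assumption 2. The variables are $y\in\mathcal X$ and, for each $i\le N$, non-negative $q_i=(q_i^+,q_i^-)\in\mathbb R^{2m}$, $t_i$, $z_i$, and $\nu_i$. With $u_i:=\hat\xi_i+q_i^+-q_i^-$, the constraints and objective are

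$$
u_i\in\Xi,\quad\|q_i\|\le t_i,\quad Bz_i\ge Cy+Eu_i+b,\quad B^\top\nu_i\le Au_i+a,
$$

$$
\phi_{x,\lambda}:=\frac1N\sum_{i=1}^N\big\{(Cx+Eu_i+b)^\top\nu_i-(Au_i+a)^\top z_i-\lambda t_i\big\}.
$$

Here, $\|q_i\|$ is the $1$- or $\infty$-norm on $\mathbb R^{2m}$, matching the norm on $\mathbb R^m$. Its constraint is linear because $q_i\ge0$.

Let $x\in\mathcal X$ and $\lambda\ge0$. For fixed $y$ and $u_i$, the maxima of the three terms in braces are $f(x,u_i)$ (by LP duality), $-f(y,u_i)$, and $-\lambda\|u_i-\hat\xi_i\|$. Thus, $\sup\phi_{x,\lambda}=F(x,\lambda)\le M$.

Place $(y,z)$ in a block $w$ and $\nu$ in a block $v$. Add $(q,t)$ to $w$ if $A=0$, and to $v$ otherwise. In either case, $\phi_{x,\lambda}$ is affine in each block, and the feasible set is a product $\mathcal W\times\mathcal N$ of non-empty polyhedra. These contain no lines and do not depend on $(x,\lambda)$.

Starting from any feasible pair, maximize over $w$ and then over $v$. Both LPs are bounded, so they yield a pair of vertices whose value is no smaller. This standard observation on bilinear programs [14] gives

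$$
F(x,\lambda)=\max_{(w,v)\in\mathcal V(\mathcal W)\times\mathcal V(\mathcal N)}\phi_{x,\lambda}(w,v), \tag{8}
$$

a maximum of finitely many affine functions of $(x,\lambda)$.

### B. Finite Termination

Fix a tolerance $\rho\ge0$ and start with an empty set $\mathcal C$ of vertex pairs. Each iteration of the cutting-plane method [4], [15] finds a solution $(x,\lambda,\eta)$ of the LP

$$
\min_{x\in\mathcal X,\ \lambda\ge0,\ \eta\ge0}\big\{\varepsilon\lambda+\eta:\eta\ge\phi_{x,\lambda}(w,v)\ \ \forall(w,v)\in\mathcal C\big\} \tag{9}
$$

and then a pair attaining (8). If $F(x,\lambda)\le\eta+\rho$, the method returns $x$. Otherwise, it adds the pair to $\mathcal C$.

*Proposition 4:* Under Assumptions 1 and 2, for any $\varepsilon,\rho\ge0$, the method returns an $x$ with $\hat R_\varepsilon(x)\le\hat R^\star_\varepsilon+\rho$ within $|\mathcal V(\mathcal W)||\mathcal V(\mathcal N)|+1$ iterations. Each iteration can be carried out with one MILP and three LPs.

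*Proof:* Problem (9) is feasible and bounded below, so it has a solution. Its value is at most $\hat R^\star_\varepsilon$, since every triple $(x,\lambda,F(x,\lambda))$ is feasible. At termination, therefore,

$$
\hat R_\varepsilon(x)\le\varepsilon\lambda+\eta+\rho\le\hat R^\star_\varepsilon+\rho.
$$

Before termination, the constraint of the selected pair is violated, so the pair is new. This bounds the number of iterations.

It remains to maximize $\phi_{x,\lambda}$ by an MILP, after which the two LPs preceding (8) supply an optimal vertex pair. We use the standard big-M construction (cf. [16], [17]). Write

$$
\phi_{x,\lambda}=c_0+c^\top w+(Hw+e)^\top v,\qquad\mathcal N=\{v:Gv\le\kappa\},
$$

and let $\mathcal K$ be the polyhedron of triples $(w,v,\mu)$ with $w\in\mathcal W$, $v\in\mathcal N$, $\mu\ge0$, and $G^\top\mu=Hw+e$. Call such a triple *complementary* if $\mu^\top(\kappa-Gv)=0$. At a complementary triple, $\phi_{x,\lambda}$ equals the affine function $c_0+c^\top w+\kappa^\top\mu$. By LP duality in $v$, every maximizer of $\phi_{x,\lambda}$ extends to a complementary triple.

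The complementary triples form a finite union of faces of $\mathcal K$, which contains no lines. Hence, one of the best complementary triples is a vertex of $\mathcal K$. Cramer's rule provides a bound $\Gamma$ on the entries of $\mu$ and $\kappa-Gv$ at all vertices of $\mathcal K$. The MILP

$$
\max\big\{c_0+c^\top w+\kappa^\top\mu:(w,v,\mu)\in\mathcal K,\ \ \mu\le\Gamma\sigma,\ \ \kappa-Gv\le\Gamma(\mathbf 1-\sigma),\ \ \sigma\text{ binary}\big\}
$$

admits that vertex and admits only complementary triples. Its solutions therefore maximize $\phi_{x,\lambda}$. ■

For $A=0$, $\mathcal N$ is the $N$-fold product of the second-stage dual feasible set, and we recover the iteration bound of [4].

## V. Counterexamples

Two examples explain where we depart from [4]. In both, $\Xi=[0,1]$ with the usual distance and $\mathbb P^\star=\delta_0$, so that $\hat u=0$.

*Example 1 (radius zero):* This example adapts [9, Remark 3]. Let $\mathcal X=\{0,1\}$, $f(x,0)=0$, and $f(x,\xi)=x$ for $\xi>0$. Assumption 1 holds and $\hat R^{\mathbf a}_0=\hat R^{\mathbf p}_0=0$, whereas (4) gives $\hat R_0(1)=1$. Thus, [4, Proposition 1 and Corollary 1] fail at $\varepsilon=0$.

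For any cost, the definitions give $\hat R^{\mathbf p}_0(x)-\hat R^{\mathbf a}_0(x)=\inf_y\hat R^{\mathbf p}_0(y)$. The two original bounds, $\hat R_0(x)\le\hat R^{\mathbf p}_0(x)$ and $\hat\Delta_0(x)\le\inf_y\hat R^{\mathbf p}_0(y)$, are therefore equivalent. By (4), they hold if and only if

$$
\limsup_{u\to\hat u}r(x,u)\le\frac1N\sum_{i=1}^NR^{\mathbf p}(x,\hat\xi_i).
$$

Since $r(x,u)\le\frac1N\sum_iR^{\mathbf p}(x,u_i)$, upper semicontinuity of either $r(x,\cdot)$ or $R^{\mathbf p}(x,\cdot)$ suffices.

*Example 2 (Lipschitz constants):* Let $\mathcal X=[0,\infty)$ and $f(x,\xi)=-\min\{x\xi,1\}$. Each $g(x,y,\cdot)$ is Lipschitz and $\hat f_N=h=0$, so the hypotheses of [4, Proposition 4] hold. By (4), $1=\hat R_0\le\hat R_\varepsilon\le M=1$ for all $\varepsilon$ and $N$, while $R=0$. Hence, the convergence of the surrogate to $R$ used in [4] fails.

If $\mathcal X$ is reduced to $\{0,1\}$, then $L=1$ is a common Lipschitz constant. For $0<\varepsilon<1$, the constant lottery $(\varepsilon,\ldots,\varepsilon)$ gives $\hat R_\varepsilon(0)\ge\varepsilon$. For $p>1$, this violates the intermediate estimate $\hat R_\varepsilon\le\hat R^{\mathbf a}_0+L\varepsilon^p$ in [4, eq. (9)]. Proposition 3 shows that the conclusion of [4, Proposition 4] is nevertheless correct as stated.

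## VI. Concluding Remarks

For bounded measurable costs, the upper bounds on the Cho–Yang surrogate and its error follow from a comparison of two slopes and the identity (1). The performance guarantees need neither exponential moments nor Lipschitz constants, and one bilinear formulation covers all the two-stage cases of [4]. The only restriction we add concerns the approximation bounds at radius zero, where the unrestricted statement is false. Lemma 2 gives no convergence rate without a common Lipschitz constant, and finding useful weaker conditions for a rate is a natural next step.

## References

[1] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations," *Math. Program.*, vol. 171, pp. 115–166, 2018.

[2] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh, "Wasserstein distributionally robust optimization: Theory and applications in machine learning," in *Operations Research & Management Science in the Age of Analytics*. INFORMS, 2019, pp. 130–166.

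[3] L. J. Savage, "The theory of statistical decision," *J. Am. Stat. Assoc.*, vol. 46, no. 253, pp. 55–67, 1951.

[4] Y. Cho and I. Yang, "Wasserstein distributionally robust regret minimization," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[5] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Relat. Fields*, vol. 162, pp. 707–738, 2015.

[6] E. Bitar, "Distributionally robust regret minimization," arXiv:2412.15406, 2024.

[7] L.-B. Fiechtner and J. Blanchet, "Wasserstein distributionally robust regret optimization," arXiv:2504.10796, 2025.

[8] E. Sanabria, "Protect the decision, not the disaster: Regret-robust capacity sizing and positioning with transportation recourse," arXiv:2610.33361, 2026.

[9] L. Zhang, J. Yang, and R. Gao, "A short and general duality proof for Wasserstein distributionally robust optimization," arXiv:2205.00362, 2022.

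[10] T. L. Magnanti, J. F. Shapiro, and M. H. Wagner, "Generalized linear programming solves the dual," *Manage. Sci.*, vol. 22, no. 11, pp. 1195–1203, 1976.

[11] R. Gao and A. Kleywegt, "Distributionally robust stochastic optimization with Wasserstein distance," *Math. Oper. Res.*, vol. 48, no. 2, pp. 603–655, 2023.

[12] J. M. Steele, "Empirical discrepancies and subadditive processes," *Ann. Probab.*, vol. 6, no. 1, pp. 118–127, 1978.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[14] H. Konno, "A cutting plane algorithm for solving bilinear programs," *Math. Program.*, vol. 11, pp. 14–27, 1976.

[15] J. E. Kelley Jr., "The cutting-plane method for solving convex programs," *J. Soc. Ind. Appl. Math.*, vol. 8, no. 4, pp. 703–712, 1960.

[16] B. Zeng and L. Zhao, "Solving two-stage robust optimization problems using a column-and-constraint generation method," *Oper. Res. Lett.*, vol. 41, no. 5, pp. 457–461, 2013.

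[17] M. Poursoltani and E. Delage, "Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems," *Oper. Res.*, vol. 70, no. 5, pp. 2906–2930, 2022.
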